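# Necessary and sufficient conditions for weak convergence of classical and smoothed quantile processes under φ-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\{X_n, n\ge 1\}$ be a strictly stationary sequence with $\sum_j\varphi^{1/2}(2^j)<\infty$ and marginal density $f$. We characterize when the standardized quantile process converges to its Gaussian limit in the supremum norm on the whole unit interval, with or without a continuous weight. Nothing is assumed about $f$. The result covers the classical process, for which it appears to be new even under independence. It also covers the kernel-smoothed process when the bandwidth decreases regularly and the kernel is bounded, vanishes outside $[-1,1]$, and is positive and continuous inside. The criterion does not involve the joint law of the observations. For arbitrary probability kernels, and positive continuous densities with regular tails, the unweighted smoothed process converges if and only if its deterministic bias vanishes.

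*AMS classification:* Primary 60F17; secondary 62G30; 62G20; 60G10

*Keywords:* Quantile process; Smoothed sample quantiles; Weak convergence; Chibisov–O'Reilly theorem; φ-mixing

## 1. Introduction

Let $\{X_n,n\ge1\}$ be a strictly stationary sequence with d.f. $F$, a fixed version $f$ of its density, and quantile function $Q=F^{-1}$, where $G^{-1}(t)=\inf\{x:G(x)\ge t\}$. Let $\varphi(n)$ be the supremum of $|\mathbb P(B\mid A)-\mathbb P(B)|$ over $k\ge1$, $A\in\sigma(X_1,\dots,X_k)$ with $\mathbb P(A)>0$, and $B\in\sigma(X_{k+n},X_{k+n+1},\dots)$. Throughout we assume Ibragimov's condition

$$\sum_{j=0}^\infty\varphi^{1/2}(2^j)<\infty. \tag{1.1}$$

The uniform empirical process $\alpha_n(t)=n^{-1/2}\sum_{i\le n}(\mathbf 1\{F(X_i)\le t\}-t)$ then converges weakly to a centered Gaussian process $U$ with continuous paths (Lemma 3.2). Under independence $U$ is a Brownian bridge.

Given d.f.'s $K_n$ that converge weakly to the unit mass at $0$, put

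$$\widehat F_n(x)=n^{-1}\sum_{i=1}^nK_n(x-X_i),\qquad H_n=\mathbb E\widehat F_n,\qquad \widehat Q_n=\widehat F_n^{-1}.$$

If $K_n$ is the unit mass itself, $\widehat F_n$ and $\widehat Q_n$ are the empirical d.f. $F_n$ and the sample quantile function $Q_n$. We ask when the standardized quantile process

$$n^{1/2}f(Q(t))\big(\widehat Q_n(t)-Q(t)\big),\qquad 0<t<1, \tag{1.2}$$

converges weakly to $-U$ in the supremum norm.

For independent observations and no smoothing, sufficient conditions go back to Shorack (1972) and Csörgő and Révész (1978). The latter authors require

$$\sup_{0<t<1}\ t(1-t)\,|f'(Q(t))|/f^2(Q(t))<\infty. \tag{1.3}$$

See also Shorack and Wellner (1986, Chapter 18) and Csörgő and Horváth (1993). Drees and de Haan (1999) relate these conditions to O-regular variation of $f\circ Q$. For uniform $F$, the admissible weight functions are characterized by the integral test of Chibisov (1964) and O'Reilly (1974); see also Csörgő et al. (1986). Beare and Kaji (2025) found a necessary and sufficient condition for convergence of $n^{1/2}(Q_n-Q)$ in $L^1(0,1)$. We know of no such condition for (1.2) in the supremum norm and general $F$. For mixing sequences, sufficient conditions for weighted empirical or quantile processes were given by Fears and Mehra (1974), Shao and Yu (1996) and Csörgő and Yu (1996).

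Smoothed sample quantiles were introduced by Nadaraya (1964), and their asymptotic normality at a fixed level was characterized by Ralescu and Sun (1993). Yukich (1992) and van der Vaart (1994) studied the smoothed empirical process. Degenhardt et al. (1996) gave necessary and sufficient conditions for that process, and for the smoothed *uniform* quantile process, when $\sum n^2\varphi^{1/2}(n)<\infty$. They singled out (1.2) for general $F$ as the natural next problem and left it open.

Theorem 2.1 below solves this problem for every density, for the classical process and for the usual compactly supported kernels with regularly decreasing bandwidths. It also allows weights. The criterion is the same for all sequences satisfying (1.1), however their extreme values cluster. Two consequences are that the Chibisov–O'Reilly test remains necessary and sufficient under (1.1), and that (1.3) can be weakened by a logarithmic factor, but no further. Theorem 2.2 treats arbitrary kernels and bandwidths when the tails of $F$ are regular. We do not settle the case in which both the kernels and the tails are arbitrary.

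Section 2 contains the statements, and Section 3 the proofs.

## 2. Results

Let $q$ be a positive continuous function on $(0,1)$. Let $T_n$ be either $(0,1)$ for all $n$, or the trimmed interval $[1/(n+1),n/(n+1)]$ for all $n$. Put

$$w(t)=f(Q(t))/q(t),\qquad \widehat V_n(t)=n^{1/2}w(t)\big(\widehat Q_n(t)-Q(t)\big)\mathbf 1_{T_n}(t).$$

Thus (1.2) is the case $q\equiv1$, $T_n=(0,1)$. The property to be characterized is

**(W)** $U/q$ tends to zero a.s. at $0$ and at $1$, and $\widehat V_n$ converges weakly to $-U/q$ in $\ell^\infty(0,1)$.

It is part of (W) that $\widehat V_n$ be bounded with probability tending to one. For $q\equiv 1$ the requirement on $U/q$ is automatic.

Our first theorem uses the following assumption on the smoothing.

**(K)** Either $K_n$ is the unit mass at $0$ for all $n$, in which case we set $a_n=0$, or $K_n(x)=K(x/a_n)$, where

(i) $K$ has a bounded density $k$ that vanishes outside $[-1,1]$ and is positive and continuous on $(-1,1)$;

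(ii) $a_n>0$ is nonincreasing, and $\theta_1\le a_{2n}/a_n\le\theta_2$ for large $n$, with $0<\theta_1\le\theta_2<1$.

This includes the uniform, triangular and Epanechnikov kernels with any bandwidth $a_n=n^{-\kappa}$, $\kappa>0$.

The criterion has three parts, concerning interior, extreme and intermediate quantiles. The last two are invoked only when the first holds, so that $w>0$.

**(I)** $f$ is positive and continuous on $(Q(0+),Q(1-))$, and $n^{1/2}(H_n-F)\to0$ uniformly on compact subsets of this interval.

**(E)** For all $v,M>0$,
$$n^{1/2}\sup_{t\in T_n,\ t\le M/n}w(t)\big(|Q(t)-Q(v/n)|+a_n\big)\to0 .$$

For $\varepsilon>0$ write $r=\varepsilon/(n^{1/2}w(t))$ and define

$$m_n(t,\varepsilon)=\big[\min\{H_n(Q(t)+r)-t,\ t-H_n(Q(t)-r)\}\big]^+,$$

$$y_{nj}(\varepsilon)=(n2^j)^{1/2}\inf_{2^{-j-1}<t\le2^{-j}}m_n(t,\varepsilon).$$

Roughly, $y_{nj}(\varepsilon)$ is the number of standard deviations by which $\widehat F_n$ must deviate to produce an error $\varepsilon$ in $\widehat V_n$ near level $2^{-j}$.

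**(S)** For all $\varepsilon,c>0$,
$$\lim_{L\to\infty}\ \limsup_{n\to\infty}\sum_{L\le j\le\log_2n-L}\exp\big(-c\,y_{nj}^2(\varepsilon)\big)=0. \tag{2.1}$$

A condition is said to hold *at both ends* if it also holds for the variables $-X_i$, the reflected kernel and the weight $q(1-t)$.

**Theorem 2.1.** *Assume* (1.1) *and* (K). *Then* (W) *holds iff* (I) *holds and* (E) *and* (S) *hold at both ends. In particular,* (W) *holds for* $\{X_n\}$ *iff it holds for i.i.d. variables with density* $f$.

Assumption (K) can be dropped when the tails are regular in the following sense.

**(R)** $f$ is positive and continuous on $(Q(0+),Q(1-))$. At both ends there is a $C$ such that $f(Q(t))\le Cf(Q(s))$ whenever $0<t\le\frac12$ and $t/2\le s\le\frac12$.

Every log-concave density satisfies (R), since $f\circ Q$ is then concave. So do the Student densities.

**Theorem 2.2.** *Assume* (1.1) *and* (R), *and let* $q\equiv1$, $T_n=(0,1)$.

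(a) *For any d.f.'s* $K_n$ *converging weakly to the unit mass at* $0$, (W) *holds iff*
$$n^{1/2}\sup_{0<t<1}f(Q(t))\,|H_n^{-1}(t)-Q(t)|\to0. \tag{2.2}$$

(b) *If* $K_n(x)=K(x/a_n)$, *where* $a_n\to0$ *and* $K$ *has compact support and mass on both sides of* $0$, *then* (2.2) *is equivalent to* $n^{1/2}\sup_x|H_n(x)-F(x)|\to0$.

By Lemma 3.2, the condition in (b) is exactly the one under which $n^{1/2}(\widehat F_n-F)$ converges weakly to $U\circ F$. Compact support matters here. With the Gaussian kernel, (2.2) is equivalent to $n^{1/4}a_n\to0$ if $F$ is normal, but it fails for all bandwidths $a_n>0$ if $F$ is uniform.

The next two results concern the classical process. In both we assume (1.1), that $a_n=0$, and that $f$ is positive and continuous on $(Q(0+),Q(1-))$.

**Corollary 2.3.** *Let* $T_n$ *be trimmed. Suppose that, at both ends,* $f(Q(s))/f(Q(t))$ *is bounded away from* $0$ *and* $\infty$ *for* $t/2\le s\le t\le\frac12$. *Let* $q$ *be nondecreasing near* $0$ *and nonincreasing near* $1$. *Then* (W) *holds iff*
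$$\int_0^1\frac1{t(1-t)}\exp\Big(-\frac{c\,q^2(t)}{t(1-t)}\Big)\,\mathrm dt<\infty\quad\text{for all }c>0 .$$

**Corollary 2.4.** *Let* $q\equiv1$. *Suppose that* $f$ *is differentiable on* $(Q(0+),Q(1-))$ *and that, at both ends,*
$$t\,|f'(Q(t))|/f^2(Q(t))=o(\log(1/t)),\qquad t\downarrow0. \tag{2.3}$$
*Then* (W) *holds for trimmed* $T_n$. *It holds for* $T_n=(0,1)$ *iff, at both ends,*
$$\sup_{s<t}f(Q(s))\big(Q(t)-Q(s)\big)=o(t^{1/2}),\qquad t\downarrow0. \tag{2.4}$$
*The first assertion is false if* $o$ *is replaced by* $O$ *in* (2.3).

**Remark.** The series (S) is needed even for the classical unweighted process and a monotone density. Fix $\nu>0$ and, for large $i$, put $t_i=2^{-i^2}$, $\ell_i=2^{-2i^4}$ and $\delta_i=(\log i)^{-\nu}$. Let $w=f\circ Q$ be continuous, nondecreasing, and locally constant outside the intervals $[t_i-\ell_i,t_i]$, with

$$w(t_i-\ell_i)=w(t_i)\,t_i^{1/2}/\delta_i .$$

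The relation $Q'=1/w$ defines a distribution up to location. For it, (I) and (E) hold for every $\nu$, but (W) holds iff $\nu>\frac12$.

## 3. Proofs

The letters $C,c$ denote positive constants that do not depend on $n$. Outer probability is used where necessary. We write $\mathbb Eg=\mathbb Eg(X_1)$, $\|g\|_2^2=\mathbb Eg^2$ and $S_b(g)=\sum_{i\le b}(g(X_i)-\mathbb Eg)$.

We use the following known facts.

- Variables measurable with respect to a past and a future at distance $m$ have correlation at most $2\varphi^{1/2}(m)$ in absolute value. The joint law of $N$ blocks separated by gaps of length $m$ is within $N\varphi(m)$ of the product law in total variation (see Bradley, 2007).
- Under (1.1) we have (Shao, 1995)
$$\operatorname{Var}S_b(g)\le Cb\|g\|_2^2. \tag{3.1}$$
- Under (1.1), for bounded $g$, the variance of $b^{-1/2}S_b(g)$ has a limit $\sigma^2$, and $b^{-1/2}S_b(g)$ is asymptotically $\mathrm N(0,\sigma^2)$ (Ibragimov, 1975). Moreover $\sigma^2>0$ unless $g(X_1)-\mathbb Eg=h-h\circ\tau$ for some $h\in L^2$, where $\tau$ is the shift of the two-sided extension of the sequence (Ibragimov and Linnik, 1971, Chapter 18; Bradley, 1981).

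The first lemma is a Bernstein inequality. Its proof builds on Peligrad's (1985) adaptation of the Ottaviani and Hoffmann-Jørgensen arguments to φ-mixing.

**Lemma 3.1.** (a) *If* $0\le g\le1$, *then* $(\mathbb ES_b^4(g))^{1/4}\le C((b\,\mathbb Eg)^{1/2}+1)$.

(b) *Let the functions* $g_x$, $x\in\mathbb R$, *take values in* $[0,1]$ *and be nondecreasing and right-continuous in* $x$. *Suppose that* $\mathbb Eg_x$ *is continuous in* $x$, *tends to* $0$ *at* $-\infty$, *and is at most* $u\le1$. *Then, with constants depending only on* $\varphi$,
$$\mathbb P\Big(\sup_x|S_n(g_x)|\ge nz\Big)\le C\exp(-cnz^2/u),\qquad 0\le z\le u .$$

**Proof.** Consider partial sums $S_j$ of a function of the $X_i$ with values in the unit ball of a normed space. Suppose $\mathbb E\|S_j\|\le D(ju)^{1/2}$ for all $j$. We claim that

$$\mathbb P\big(\|S_n\|>C_D((pnu)^{1/2}+p)\big)\le e^{-p},\qquad p=1,2,\dots \tag{3.2}$$

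Fix $m$ with $\varphi(m)\le1/50$. Put $b=\lceil n/p\rceil$ and $\Lambda=50D(bu)^{1/2}$, so that $\mathbb P(\|S_j\|>\Lambda)\le1/50$ for $j\le b$. Suppose that $\|S_j\|$ first exceeds $2\Lambda+m$ at time $j\le b$. With conditional probability at least $48/50$ the sum over $(j+m,b]$ has norm at most $\Lambda$, and then $\|S_b\|>\Lambda$. Hence

$$\mathbb P\big(\max_{j\le b}\|S_j\|>2\Lambda+m\big)\le1/48 .$$

Now cut the sequence into consecutive runs. In each run we skip $m$ terms, and then add terms until either the norm of their sum exceeds $2\Lambda+m$ or $b$ terms have been added. Given the earlier runs, the first alternative has probability at most $1/48+1/50<1/(4e)$. The probability that it occurs in at least $p$ of the first $2p$ runs is therefore at most $4^p(4e)^{-p}$. Outside this event the first $2p$ runs cover $\{1,\dots,n\}$, and $\|S_n\|\le2p(2\Lambda+2m+1)$. This proves (3.2).

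Part (a) follows from (3.1) and (3.2) with $u=\mathbb Eg$.

For (b), we check that $\mathbb E\sup_x|S_b(g_x)|\le C(bu)^{1/2}$. If $bu<1$, the left side is at most $2bu$. Otherwise choose $\ell$ with $2^\ell\le(bu)^{1/2}<2^{\ell+1}$. For $i\le\ell$, take nested partitions of the extended $x$-axis into $2^i$ intervals on which $\mathbb Eg_x$ has equal increments. By (a), the largest increment of $S_b(g_x)$ over an interval of level $i$ has expectation at most $C2^{i/4}(bu2^{-i})^{1/2}$. These bounds sum to at most $C(bu)^{1/2}$. By monotonicity in $x$, passing from the finest grid to all $x$ costs at most $bu2^{-\ell}\le2(bu)^{1/2}$.

Now apply (3.2) with the supremum norm and $p=\lfloor cnz^2/u\rfloor$, for small $c$. The case $p=0$ is trivial. □

**Lemma 3.2.** *The process* $\alpha_n$ *converges weakly to a continuous centered Gaussian process* $U$, *and* $\operatorname{Var}U(t)>0$ *for* $0<t<1$. *Moreover, uniformly in* $x\in\mathbb R$ *and* $t\in(0,1)$,

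$$n^{1/2}(\widehat F_n-H_n)(x)=\alpha_n(F(x))+o_P(1), \tag{3.3}$$

$$n^{1/2}\big(H_n(\widehat Q_n(t))-t\big)=-\alpha_n(t)+o_P(1). \tag{3.4}$$

**Proof.** The finite-dimensional distributions converge by Ibragimov's theorem. By Lemma 3.1(b), for large $n$ the oscillation of $\alpha_n$ on an interval of length $\delta$ exceeds $\varepsilon$ with probability at most $C\exp(-c\varepsilon^2/\delta)$. This gives asymptotic equicontinuity.

If $\operatorname{Var}U(t)=0$, then $\mathbf 1\{F(X_1)\le t\}-t=h-h\circ\tau$. As is well known, $e^{2\pi ih}$ is then an eigenfunction of $\tau$ with eigenvalue $e^{2\pi it}\neq1$. This is impossible for a mixing shift.

The left side of (3.3) equals $\int\alpha_n(F(x-v))\,\mathrm dK_n(v)$. So (3.3) follows from equicontinuity and the uniform continuity of $F$, and it also holds with $\widehat F_n(x-)$ in place of $\widehat F_n(x)$. At $x=\widehat Q_n(t)$ we have $\widehat F_n(x-)\le t\le\widehat F_n(x)$ and $F(x)=t+o_P(1)$, which gives (3.4). □

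The next two lemmas provide lower bounds. Call $g$ *$(A,u)$-regular* if $0\le g\le1$, $\mathbb Eg\le Au$ and $\mathbb Eg^2\ge u/A$.

**Lemma 3.3.** *For each* $A\ge1$ *there is a* $c_A\in(0,1)$ *such that the following holds for all sufficiently large powers* $b$ *of* $2$. *If* $g$ *is* $(A,u)$*-regular and* $u\le c_A$, *then* $\operatorname{Var}S_b(g)\ge bu/(2A)$. *If also* $h$ *is* $(A,u')$*-regular and* $u'\le c_Au$, *then* $|\operatorname{Corr}(S_b(g),S_b(h))|\le\frac12$.

**Proof.** We use Ibragimov's doubling argument. Put $\Gamma_b(g,h)=b^{-1}\operatorname{Cov}(S_b(g),S_b(h))$. The difference $2b(\Gamma_{2b}-\Gamma_b)$ consists of two covariances between sums over adjacent blocks. Split off the first $\lfloor b^{1/2}\rfloor$ terms of the later block and use (3.1). This gives

$$|\Gamma_{2b}(g,h)-\Gamma_b(g,h)|\le C\big(\varphi^{1/2}(\lfloor b^{1/2}\rfloor)+b^{-1/4}\big)\|g\|_2\|h\|_2 .$$

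The bound is summable over powers of $2$. So there is a power $b_0$ of $2$, depending only on $A$ and $\varphi$, such that for all larger powers $b$

$$|\Gamma_b(g,h)-\Gamma_{b_0}(g,h)|\le\|g\|_2\|h\|_2/(8A^2).$$

Since $g\ge0$, we have $\Gamma_{b_0}(g,g)\ge\mathbb Eg^2-b_0(\mathbb Eg)^2$. Hence $\Gamma_b(g,g)\ge u/A-b_0A^2u^2-u/(8A)$, which proves the first claim. Also $|\Gamma_{b_0}(g,h)|\le b_0\mathbb Eh\le b_0Au'$. So the correlation is at most $2A^2b_0(u'/u)^{1/2}+\frac14$ in absolute value. □

**Lemma 3.4.** *For each* $A\ge1$ *there is a* $C_A$ *with the following property. Along a sequence of values of* $n$, *let* $p\to\infty$, $p\le2\log n$ *and* $1\le d\le p^{1/10}$. *Let* $g_l$ *be* $(A,u_l)$*-regular and* $s_l=\pm1$ *for* $l\le d$, *where*
$$u_1\le c_A,\qquad u_{l+1}\le c_Au_l,\qquad nu_d\ge p .$$
*Suppose that either* $y\ge 1$ *is bounded, or* $y\to\infty$ *and* $d\ge\exp(C_Ay^2)$. *Then*
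$$\liminf\ \mathbb P\Big(\max_{l\le d}\ s_lS_n(g_l)/(nu_l)^{1/2}>y\Big)>0 .$$

**Proof.** Let $b$ be the power of $2$ in $(n/(2p),n/p]$, and let $m=\lfloor n^{1/2}\rfloor$. Take $N=\lfloor n/(b+m)\rfloor$ blocks of length $b$, separated by gaps of length $m$. Then $N\asymp p$ and $Nb/n\to1$.

By (3.1), the terms outside the blocks contribute to $S_n(g_l)$ a variable with $L^2$ norm at most $C(nu_l/p)^{1/2}$. Except on an event of probability $O(d/p)$, these contributions are at most $(nu_l)^{1/2}$ in absolute value for all $l$. Since $\varphi$ is nonincreasing, (1.1) gives $\varphi(m)=o((\log n)^{-2})$. Thus $N\varphi(m)\to0$, and we may treat the blocks as independent.

Let $Y_l$ be the sum of the $N$ block sums of $s_l(g_l-\mathbb Eg_l)$, normalized to variance one. By Lemma 3.3, the probability of the complement of the event in the statement is at most

$$\mathbb P(\max_lY_l\le z)+o(1),\qquad z=2A^{1/2}(y+1).$$

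The normalized block sums have bounded fourth moments, by Lemmas 3.1(a) and 3.3 and because $bu_l\ge\frac12$. Apply Lindeberg's replacement method to $\prod_l\chi(x_l-z)$, where $\chi$ is smooth and decreases from $1$ to $0$ on $[0,1]$. This gives

$$\mathbb P(\max_lY_l\le z)\le\mathbb P(\max_lG_l\le z+1)+O(d^3N^{-1/2}),$$

where the $G_l$ are jointly Gaussian and standard, with correlations at most $\frac12$. The error term tends to zero. By Slepian's inequality the Gaussian probability is at most

$$\mathbb P\big(\xi_0+\max_{l\le d}\xi_l\le2^{1/2}(z+1)\big),$$

with independent standard normal $\xi_l$. This stays away from $1$ if $y$ is bounded. In the other case it tends to $0$, provided $C_A$ is large. □

**Lemma 3.5.** (a) *For fixed* $v,M>0$, *the events* $\{F_n(Q(v/n))=0\}$ *and* $\{F_n(Q(v/n))>M/n\}$ *have probabilities bounded away from zero as* $n\to\infty$.

(b) *For every* $\eta>0$ *there is an* $M\ge8$ *such that, for all large* $n$, *with probability at least* $1-\eta$,
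$$\min_{i\le n}X_i>Q(1/(Mn)),\qquad F_n\le MF\ \text{ on }\mathbb R,\qquad F_n\ge F/4\ \text{ on }\{F\ge M/n\}.$$

**Proof.** (a) Fix an integer $N>\max(2v,M)$. Divide $\{1,\dots,n\}$ into $N$ blocks of equal length, separated by gaps of order $n^{1/2}$. The blocks are asymptotically independent, and with probability tending to one the gaps contain no observation below $Q(v/n)$. The number of such observations in one block has mean tending to $v/N<\frac12$, and it has bounded second moment by (3.1). So it is zero with probability bounded away from both $0$ and $1$. Now require it to be zero in all blocks, or positive in all blocks.

(b) The first statement fails with probability at most $1/M$. By (3.1),

$$\mathbb P\big(|F_n(Q(2^{-j}))-2^{-j}|>\lambda2^{-j}\big)\le C2^j/(n\lambda^2).$$

Sum this over $2^{-j}\ge1/(Mn)$ with $\lambda=M/2-1$, and over $2^{-j}\ge M/(2n)$ with $\lambda=\frac12$. Both sums are $O(1/M)$. Monotonicity gives the other two statements. □

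**Proof of Theorem 2.1.** By the portmanteau theorem and the usual approximation argument, (W) is equivalent to the following two statements together:

$$\widehat V_n\ \text{converges weakly to}\ -U/q\ \text{in}\ \ell^\infty[\delta,1-\delta]\ \text{for every }\delta\in(0,\tfrac12), \tag{3.5}$$

$$\sup_{t\le\delta_n}|\widehat V_n(t)|\xrightarrow{\mathrm p}0\ \text{ for every sequence }\delta_n\to0,\ \text{at both ends}. \tag{3.6}$$

We show that (3.5) is equivalent to (I), and then that, under (I), (3.6) is equivalent to (E) and (S). It suffices to treat the left end, because the arguments for (3.6) apply equally to right-continuous inverses. Under (K),

$$F(x-a_n)\le H_n(x)\le F(x+a_n),\qquad|\widehat Q_n-Q_n|\le a_n. \tag{3.7}$$

When $a_n>0$ we write $\gamma=(1-\theta_2)/3$.

*Step 1: (3.5) is equivalent to (I).* This step does not use (K). Either statement implies $f(Q(t))>0$ for all $t$; for (3.5) this is because $\operatorname{Var}U(t)>0$. Put $D(t)=1/f(Q(t))$ and

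$$Z_n(t)=n^{1/2}(\widehat Q_n(t)-Q(t))/D(t),\qquad \psi_n(t,z)=n^{1/2}\big(H_n(Q(t)+n^{-1/2}zD(t))-t\big).$$

The function $\psi_n$ is nondecreasing in $z$, and (3.4) reads

$$\psi_n(t,Z_n(t))=-\alpha_n(t)+o_P(1). \tag{3.8}$$

Under (I),

$$\psi_n(t,z)\to z\quad\text{uniformly on compact subsets of }(0,1)\times\mathbb R. \tag{3.9}$$

Together with (3.8) and monotonicity, this gives $Z_n=-\alpha_n+o_P(1)$ locally uniformly. Hence (3.5) holds.

Conversely, assume (3.5) and let $t_n\to t\in(0,1)$. Then $Z_n(t_n)$ and $\psi_n(t_n,Z_n(t_n))$ converge in distribution to the same nondegenerate normal law. If $\psi_n(t_n,z)>z+\eta$ along a subsequence, then along it

$$\mathbb P(Z_n(t_n)\ge z)\le\mathbb P\big(\psi_n(t_n,Z_n(t_n))>z+\eta\big),$$

which is false in the limit. The opposite deviation is excluded in the same way, so (3.9) holds. Inverting it gives

$$H_n^{-1}(t+n^{-1/2}z)=Q(t)+n^{-1/2}(z+o(1))D(t), \tag{3.10}$$

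locally uniformly in $(t,z)$.

Let $|s-t|\le n^{-1/2}$, with $s,t$ in a compact subset of $(0,1)$. Apply (3.10) at the base points $s$ and $t$. The quantity $n^{1/2}(H_n^{-1}(s+n^{-1/2})-H_n^{-1}(s))$ equals both $(1+o(1))D(s)$ and $(1+o(1))D(t)$. So $D$ is continuous. Computing $H_n^{-1}(s)$ in the same two ways gives

$$Q(s)-Q(t)=(s-t)D(t)+o(n^{-1/2}).$$

The choice $n=\lfloor(s-t)^{-2}\rfloor$ shows that $Q'=D$. Therefore $f=1/(D\circ F)$ is positive and continuous on $(Q(0+),Q(1-))$. The rest of (I) is (3.9) with $z=0$.

*Step 2: (E) and (S) imply (3.6).* Fix $L\ge2$. By Lemma 3.5(b), for suitable $v_1,v_2>0$ and with probability arbitrarily close to one,

$$Q(v_1/n)\le Q_n(t)\le Q(v_2/n)\quad\text{for all }t\le2^L/n .$$

So (E) and (3.7) give $\sup_{t\le2^L/n}|\widehat V_n(t)|\to0$ in probability.

Now let $L\le j\le\log_2n-L$, and put $z=(n2^j)^{-1/2}y_{nj}(\varepsilon)\le2^{-j}$. By Lemma 3.1(b), outside an event of probability at most $C\exp(-cy_{nj}^2(\varepsilon))$,

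$$|\widehat F_n(x)-H_n(x)|<z\quad\text{whenever }H_n(x)\le2^{1-j}.$$

Suppose this holds, and let $2^{-j-1}<t\le2^{-j}$. Since $H_n(Q(t)-r)\le t-z$, we get $\widehat F_n(Q(t)-r)<t$. There is also an $x\le Q(t)+r$ with $H_n(x)=t+z$, and $\widehat F_n(x)>t$. Thus $|\widehat V_n(t)|\le\varepsilon$. Summing over $j$ and using (S) proves (3.6).

*Step 3: (3.6) implies (E).* We first deal with the term $a_n$. Suppose that $n^{1/2}a_nw(t_n)\ge\eta>0$ along a subsequence, where $t_n\in T_n$ and $t_n\le M/n$. By (3.6) at the sample sizes $n$ and $2n$,

$$\widehat Q_n(t_n)-Q(t_n)=o_P(a_n),\qquad\widehat Q_{2n}(t_n)-Q(t_n)=o_P(a_n). \tag{3.11}$$

By Lemma 3.5(a), with probability bounded away from zero all of $X_1,\dots,X_{2n}$ exceed $Q(1/n)$. In that case $\widehat Q_{2n}(t_n)\ge Q(1/n)-\theta_2a_n$. Therefore $Q(1/n)\le Q(t_n)+(\theta_2+\gamma)a_n$ for large $n$. It follows that

$$\widehat F_n(Q(t_n)-\gamma a_n)\ge K(-\theta_2-2\gamma)\,F_n(Q(1/n)).$$

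Since $\theta_2+2\gamma<1$, Lemma 3.5(a) shows that the right side exceeds $M/n$ with probability bounded away from zero. On that event $\widehat Q_n(t_n)\le Q(t_n)-\gamma a_n$, contradicting (3.11).

So the term $a_n$ in (E) is negligible. By (3.7), for any $t_n\in T_n$ with $t_n\le M/n$,

$$n^{1/2}w(t_n)\big(Q_n(t_n)-Q(t_n)\big)\xrightarrow{\mathrm p}0 .$$

By Lemma 3.5(a), both $Q_n(t_n)\ge Q(v/n)$ and $Q_n(t_n)\le Q(v/n)$ have probability bounded away from zero. On one of these two events, $|Q_n(t_n)-Q(t_n)|\ge|Q(v/n)-Q(t_n)|$. This proves (E).

*Step 4: (3.6) implies (2.1) for one constant $c=C_0$ and all $\varepsilon$.* Let $A$ be the constant specified below, which depends only on $K$ and $\theta_2$, and put $C_0=400C_A$.

Suppose that (2.1) fails for $c=C_0$ and some $\varepsilon$. Then along a subsequence there are $L_n\to\infty$ for which the sums over $R_n=\{j:L_n\le j\le\log_2n-L_n\}$ stay away from zero. Let

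$$N_n(y)=\#\{j\in R_n:y_{nj}(\varepsilon)\le y\}.$$

Along a further subsequence, one of the following holds:

(i) $N_n(y)\ge1$ for a fixed $y\ge1$;

(ii) $N_n(y)\ge\exp(C_0y^2/8)$ for some integers $y=y_n\to\infty$.

Indeed, otherwise $y_*=\min_{j\in R_n}y_{nj}(\varepsilon)\to\infty$, and the sums are at most $\sum_{y\ge y_*}\exp(C_0y^2/8-C_0(y-1)^2)\to0$.

In case (i), select one of the indices counted by $N_n(y)$, and put $d=1$ and $p=\min(2^{L_n},\log n)$. In case (ii), put $p=N_n(y)\le\log_2n$ and $d=\lfloor p^{1/10}\rfloor$. The smaller half of the $p$ indices satisfy $n2^{-j}\ge2^{p/2-1}\ge p$. Among them select $d$ indices at mutual distances at least $\log_2(1/c_A)$. Note that then $d\ge\exp(C_A(2y)^2)$.

In both cases, for large $n$ and each selected $j$,

$$z_j:=2y(n2^j)^{-1/2}\le2^{-j-2}.$$

Choose $t\in(2^{-j-1},2^{-j}]$ with $m_n(t,\varepsilon)<z_j$. Since $H_n$ is continuous, at least one of the following is possible:

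- there is an $x_j>Q(t)+r$ with $H_n(x_j)=t+z_j$, in which case we put $s_j=-1$;
- there is an $x_j<Q(t)-r$ with $H_n(x_j)=t-z_j$, in which case we put $s_j=1$.

Fix one such choice, and let $g_j=K_n(x_j-\cdot)$. Then

$$s_jS_n(g_j)>nz_j=2y(n2^{-j})^{1/2}\quad\Longrightarrow\quad|\widehat V_n(t)|\ge\varepsilon. \tag{3.12}$$

We check that $g_j$ is $(A,2^{-j})$-regular. We have $t/2\le\mathbb Eg_j\le2t$, so only $\mathbb Eg_j^2$ needs attention. If $a_n=0$, then $g_j^2=g_j$. If $a_n>0$ and $s_j=-1$, then $\mathbb Eg_j^2\ge K^2(0)t$.

It remains to consider $a_n>0$ and $s_j=1$. Put $n'=\lfloor n/2\rfloor$ and $\kappa=K(-\theta_2)>0$. Since $a_n\le\theta_2a_{n'}$,

$$\widehat F_{n'}(x_j)\ge\kappa F_{n'}(x_j+a_n).$$

Suppose that $F(x_j+a_n)>2t/\kappa$ for some such $j$ and infinitely many $n$. Since $nt\to\infty$, Chebyshev's inequality and (3.1) give $\widehat F_{n'}(x_j)>t$ with probability tending to one. But then $\widehat V_{n'}(t)\le-\varepsilon/2$, contrary to (3.6). So, for large $n$, the function $g_j$ vanishes outside a set of probability at most $2t/\kappa$. The Cauchy–Schwarz inequality yields $\mathbb Eg_j^2\ge\kappa t/8$.

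This gives regularity with a constant $A$ as announced. By Lemma 3.4, applied with $2y$, and by (3.12), the probability that $\sup_{t\le2^{-L_n}}|\widehat V_n(t)|\ge\varepsilon$ stays away from zero. This contradicts (3.6).

*Step 5: from $C_0$ to every $c$.* Fix $\varepsilon,c>0$. Choose $M\ge1$ with $cM^2\ge C_0$, and put $n_1=\lfloor n/M^2\rfloor$. We shall find $\varepsilon_1,\varepsilon_2,\varepsilon_3>0$ such that, for large $n$ and all $t$,

$$n^{1/2}m_n(t,\varepsilon)\ge M\min\big\{n_1^{1/2}m_{n_1}(t,\varepsilon_1),\ (2n)^{1/2}m_{2n}(t,\varepsilon_2),\ n^{1/2}m_n(t,\varepsilon_3)\big\}. \tag{3.13}$$

Each term in (2.1) is then at most the sum of three terms of the kind treated in Step 4. The change of sample size shifts $L$ only by a constant, so (S) follows.

By (K), $a_{n_1}\le Ba_n$ for some $B=B(M)$. Write $x=Q(t)$ and $r=\varepsilon/(n^{1/2}w(t))$.

Suppose first that $r\ge2(B+1)a_n$, as is always the case if $a_n=0$. By (3.7),

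$$H_n(x+r)\ge H_{n_1}(x+r/2),\qquad H_n(x-r)\le H_{n_1}(x-r/2).$$

With $\varepsilon_1=\varepsilon/(4M)$ we obtain $m_n(t,\varepsilon)\ge m_{n_1}(t,\varepsilon_1)$. This gives (3.13), because $n^{1/2}\ge Mn_1^{1/2}$.

Suppose next that $r<2(B+1)a_n$. Put $\zeta=\gamma/(2(B+1))$, so that $\zeta r\le\gamma a_n$, and put

$$\pi=\mathbb P\big(|X_1-x|\le(\theta_2+\gamma)a_n\big),\qquad k_0=\min_{|v|\le\theta_2+2\gamma}k(v)>0 .$$

On $[x-\gamma a_n,x+\gamma a_n]$ the density of $H_n$ is at least $k_0\pi/a_n$, and the density of $H_{2n}$ is at most $\|k\|_\infty\pi/(\theta_1a_n)$.

Let $\varepsilon_3=\zeta\varepsilon/2$. If $m_n(t,\varepsilon_3)=0$, then (3.13) is trivial. Otherwise $H_n(x-\zeta r/2)<t<H_n(x+\zeta r/2)$, and the lower bound on the density gives

$$m_n(t,\varepsilon)\ge k_0\zeta r\pi/(2a_n).$$

On the other hand, a minimum of two numbers is at most their average. So for $\varepsilon_2\le\zeta\varepsilon$ the upper bound on the density gives

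$$m_{2n}(t,\varepsilon_2)\le(\varepsilon_2/\varepsilon)\|k\|_\infty r\pi/(\theta_1a_n).$$

A sufficiently small $\varepsilon_2$, independent of $n$ and $t$, now yields (3.13).

Finally, (I), (E) and (S) do not involve the joint law of the $X_i$, which proves the last assertion of the theorem. □

**Proof of Theorem 2.2.** Here $w=f\circ Q$. By iterating (R) we get, for every $\lambda\ge1$, a constant $C_\lambda$ such that

$$w(t)\le C_\lambda w(s),\qquad w(t)|Q(s)-Q(t)|\le C_\lambda|s-t|\qquad(t\le\tfrac12,\ t/\lambda\le s\le\tfrac12). \tag{3.14}$$

(a) Under (R), condition (I) is equivalent to the locally uniform version of (2.2). By Step 1 above, it is also equivalent to (3.5). For a quantile function $G$ put

$$\Delta_n(G,\delta)=n^{1/2}\sup_{t\le\delta}w(t)|G(t)-Q(t)| .$$

By symmetry, it remains to prove that $\Delta_n(\widehat Q_n,\delta_n)\to0$ in probability for all $\delta_n\to0$ iff $\Delta_n(H_n^{-1},\delta_n)\to0$ for all $\delta_n\to0$.

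Put $u_n=\delta_n+n^{-1/2}$ and $e_n=n^{-1/2}u_n^{1/4}$. By Lemma 3.1(b), with probability tending to one, $|\widehat F_n-H_n|<e_n$ on $\{H_n\le u_n\}$. Let $G$ and $G'$ denote $\widehat Q_n$ and $H_n^{-1}$, in either order. Then

$$G'(t)\le G(t+e_n)\quad(t\le\delta_n),\qquad G'(t)\ge G(t-e_n)\quad(2e_n\le t\le\delta_n). \tag{3.15}$$

On the event of Lemma 3.5(b) we also have, in either order,

$$G'(t)\ge G(t/M)-CM/(nw(t))\qquad(t<2e_n). \tag{3.16}$$

For $G'=\widehat Q_n$ this follows from $\widehat F_n\le MH_n$. For $G'=H_n^{-1}$, put $h=(Q(M/n)-Q(t/2))^+$, which is at most $CM/(nw(t))$ by (R). Considering $x\le Q(t/2)$ and $x>Q(t/2)$ separately, we see that

$$F(x)\le t/2+4F_n(x+h)\quad\text{for all }x .$$

Convolution with $K_n$ gives $H_n(x)\le t/2+4\widehat F_n(x+h)$. Hence $H_n^{-1}(t)\ge\widehat Q_n(t/8)-h$, and (3.16) follows.

Combining (3.14)–(3.16), we obtain

$$\Delta_n(G',\delta_n)\le C_M\big(\Delta_n(G,\delta_n+e_n)+n^{1/2}e_n+n^{-1/2}\big)$$

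with probability at least $1-\eta-o(1)$. Since $n^{1/2}e_n\to0$, this proves both implications.

(b) Suppose that $\sup|H_n-F|<e_n=o(n^{-1/2})$. Then (I) holds, and so does (3.15) with $G=Q$ and $G'=H_n^{-1}$. Compact support gives $H_n^{-1}\ge Q-Ca_n$. To obtain (2.2) it therefore suffices to show that $w(t)a_n\le Ce_n$ for $t<2e_n$.

Choose $v>0$ with $\kappa=K(-v)>0$. For $t<2e_n$,

$$\kappa F(Q(t)+va_n)\le H_n(Q(t))\le3e_n .$$

Thus $va_n\le Q(3e_n/\kappa)-Q(t)$, and (3.14) gives the required bound.

Conversely, assume (2.2) and fix $\eta>0$. By (R), $w(s)\asymp w(t)$ for $t/2\le s\le2t$ and $t\le\frac14$, and similarly at the other end. Hence

$$F(H_n^{-1}(t))-t=o(n^{-1/2})\quad\text{uniformly for }\eta n^{-1/2}\le t\le1-\eta n^{-1/2}.$$

By monotonicity, $\limsup n^{1/2}\sup|H_n-F|\le2\eta$. Now let $\eta\to0$. □

In the remaining proofs $H_n=F$ and (I) holds. We also use the fact that

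$$\lim_{L\to\infty}\ \sup_n\sum_{j\le\log_2n-L}\exp(-cn2^{-j})=0. \tag{3.17}$$

**Proof of Corollary 2.3.** For $t\le\frac14$ the density is comparable to $f(Q(t))$ on $[Q(t/2),Q(2t)]$. Hence $m_n(t,\varepsilon)\asymp\min(\varepsilon n^{-1/2}q(t),t)$, and for large $j$

$$y_{nj}^2(\varepsilon)\asymp\min\big(\varepsilon^22^jq^2(2^{-j-1}),\ n2^{-j}\big).$$

By (3.17), condition (S) is equivalent to $\sum_j\exp(-c2^jq^2(2^{-j}))<\infty$ for all $c>0$. Since $q$ is monotone near $0$, this is the integral test at $0$. It implies $q(t)/t^{1/2}\to\infty$. The expression in (E) is $O(n^{-1/2}/q(1/(n+1)))$, so (E) follows. □

**Proof of Corollary 2.4.** We have $(\log w)'=f'(Q)/f^2(Q)$. So (2.3) gives $w(s)/w(t)=t^{o(1)}$ as $t\downarrow0$, uniformly when $s/t$ stays in a compact subset of $(0,\infty)$. Therefore $m_n(t,\varepsilon)\ge\min(t/2,\varepsilon n^{-1/2}t^{1/4})$ for small $t$, and (S) follows from (3.17).

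The supremum in (E) over $t\asymp1/n$ contributes at most $n^{-1/2+o(1)}$. This settles the trimmed case. For $T_n=(0,1)$ there remains the supremum over $t\le v/n$, and its negligibility for all $v$ is (2.4).

For the last assertion, let $Q(t)=-\exp(\log^2t)$ near $0$, and let $Q$ be smooth with $Q'>0$ on $(0,1)$ and linear near $1$. The left side of (2.3) is asymptotic to $2\log(1/t)$. For $v<1$,

$$n^{1/2}w(1/n)\,|Q(1/n)-Q(v/n)|\asymp n^{2\log(1/v)-1/2}/\log n .$$

So (E) fails for small $v$. □

**Proof of the Remark.** Since $w$ is constant near $1$, only the left end matters. Monotonicity gives $w(t)(Q(v/n)-Q(t))\le v/n$ for $t\le v/n$. For large $n$, the interval $[v/n,M/n]$ meets at most one of the intervals $[t_i-\ell_i,t_i]$, and then $t_i\asymp1/n$. The expression in (E) is thus $O(n^{-1/2})$ if it meets none, and $O(n^{-1/2}+\delta_i)$ otherwise. So (E) holds.

Comparing the density on $[Q(t/2),Q(2t)]$ with $w(t)$ gives, for large $j$,

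$$y_{nj}^2(\varepsilon)\ge c\min(n2^{-j},\varepsilon^2\delta_i^{-2})\quad\text{if }|j-i^2|\le2,$$

and $y_{nj}^2(\varepsilon)\ge c\min(n2^{-j},\varepsilon^22^j)$ for all other $j$. By (3.17), condition (S) holds when $\nu>\frac12$.

In the other direction, $m_n(t_i,\varepsilon)\le\ell_i+\varepsilon(t_i/n)^{1/2}/\delta_i$. For $n=2^{2l^4}$ and $l\le i\le l^2$ this gives

$$y_{n,i^2}(\varepsilon)\le1+\varepsilon(\log i)^\nu .$$

If $\nu\le\frac12$ and $2c\varepsilon^2<1$, then for every $L$ the sum in (2.1) is eventually at least $e^{-2c}\sum_{i=l}^{l^2}i^{-2c\varepsilon^2}$ along these $n$. This tends to infinity with $l$, so (S) fails. □

## References

Beare, B.K. and T. Kaji (2025). A necessary and sufficient condition for convergence in distribution of the quantile process in $L^1(0,1)$. arXiv:2502.01254.

Bradley, R.C. (1981). A sufficient condition for linear growth of variances in a stationary random sequence. *Proc. Amer. Math. Soc.* **83**, 586–589.

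Bradley, R.C. (2007). *Introduction to Strong Mixing Conditions*, Vol. 1. Kendrick Press, Heber City.

Chibisov, D.M. (1964). Some theorems on the limiting behavior of the empirical distribution function. *Selected Transl. Math. Statist. Probab.* **6**, 147–156.

Csörgő, M., S. Csörgő, L. Horváth and D.M. Mason (1986). Weighted empirical and quantile processes. *Ann. Probab.* **14**, 31–85.

Csörgő, M. and L. Horváth (1993). *Weighted Approximations in Probability and Statistics*. Wiley, Chichester.

Csörgő, M. and P. Révész (1978). Strong approximations of the quantile process. *Ann. Statist.* **6**, 882–894.

Csörgő, M. and H. Yu (1996). Weak approximations for quantile processes of stationary sequences. *Canad. J. Statist.* **24**, 403–430.

Degenhardt, H.J.A., M.L. Puri, S. Sun and M.C.A. van Zuijlen (1996). Characterization of weak convergence for smoothed empirical and quantile processes under φ-mixing. *J. Statist. Plann. Inference* **53**, 285–295.

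Drees, H. and L. de Haan (1999). Conditions for quantile process approximations. *Stochastic Models* **15**, 485–502.

Fears, T.R. and K.L. Mehra (1974). Weak convergence of a two-sample empirical process and a Chernoff–Savage theorem for φ-mixing sequences. *Ann. Statist.* **2**, 586–596.

Ibragimov, I.A. (1975). A note on the central limit theorem for dependent random variables. *Theory Probab. Appl.* **20**, 135–141.

Ibragimov, I.A. and Yu.V. Linnik (1971). *Independent and Stationary Sequences of Random Variables*. Wolters-Noordhoff, Groningen.

Nadaraya, E.A. (1964). Some new estimates for distribution functions. *Theory Probab. Appl.* **9**, 497–500.

O'Reilly, N.E. (1974). On the weak convergence of empirical processes in sup-norm metrics. *Ann. Probab.* **2**, 642–651.

Peligrad, M. (1985). An invariance principle for φ-mixing sequences. *Ann. Probab.* **13**, 1304–1313.

Ralescu, S. and S. Sun (1993). Necessary and sufficient conditions for the asymptotic normality of perturbed sample quantiles. *J. Statist. Plann. Inference* **35**, 55–64.

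Shao, Q.-M. (1995). Maximal inequalities for partial sums of ρ-mixing sequences. *Ann. Probab.* **23**, 948–965.

Shao, Q.-M. and H. Yu (1996). Weak convergence for weighted empirical processes of dependent sequences. *Ann. Probab.* **24**, 2098–2127.

Shorack, G.R. (1972). Convergence of quantile and spacings processes with applications. *Ann. Math. Statist.* **43**, 1400–1411.

Shorack, G.R. and J.A. Wellner (1986). *Empirical Processes with Applications to Statistics*. Wiley, New York.

van der Vaart, A.W. (1994). Weak convergence of smoothed empirical processes. *Scand. J. Statist.* **21**, 501–504.

Yukich, J.E. (1992). Weak convergence of smoothed empirical processes. *Scand. J. Statist.* **19**, 271–279.
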